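# When Separated Clipping Is an Exact Trust Region

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separated clipping splits the log probability ratio of a Gaussian policy into two parts and clips each with its own margin. One part is the entropy change, and its margin $\eta$ was introduced as a heuristic substitute for a constraint. In this work, we ask whether maximizers of the clipped objective obey that constraint. The answer depends on the action dimension $d$ and on a signal-to-noise ratio $\rho$ of the advantage estimates. Let the other margin $\epsilon$ be small and at least $2\eta$. If $\rho\lesssim d^{1/4}$, every maximizer changes the entropy by at most $\eta$, with no error term and for any mean network. The exponent is sharp: once $\rho\gtrsim d^{1/4}$, every maximizer can be forced to change the entropy by more than $\epsilon d^{1/4}$, however small $\eta$ is. Above the threshold a dimension-free bound still holds, whereas ordinary ratio clipping allows changes of order $\epsilon\sqrt d$. Without noise, both objectives can take a step of fixed size as their margins tend to zero.

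## KEYWORDS

Reinforcement learning, Trust region, Clipping, Exact penalty

## 1 INTRODUCTION

Policy optimization methods limit their updates in two main ways. (1) Constrained methods, beginning with trust region policy optimization [15], impose an explicit bound on the change of policy. For Gaussian policies, the mean and covariance can be given separate bounds, enforced by multipliers [1] or projection layers [11]. (2) Clipped methods, beginning with proximal policy optimization (PPO) [16], alter the objective and optimize it without constraints.

Most of what is known about clipping as a trust region is negative. It need not keep the probability ratio in range or bound the KL-divergence [4, 19]. Gradient steps can overshoot it [7], and the variance can shrink prematurely [5]. Bounds on total variation [18] and on entropy change [12] are available if the ratios are assumed to stay in range. Recent convergence analyses [3, 17] study gradient steps with controlled step sizes. These results do not show that a clipped objective by itself confines its maximizers to a prescribed region.

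Zou et al. [20] observed diverging variance under a ratio-clipped objective and proposed the separated trust region method for mean and variance (STRMV). They write the log ratio as $\psi-v$, where $v$ is the entropy change, and clip $\psi$ and $v$ separately. This was the most important component in their ablation. Their explanation is that $\psi$ hardly depends on the variance. However, under a small rescaling of the old variance, $\psi$ changes on average as fast as $v$ does. Whether the second clip constrains anything has, to our knowledge, not been examined.

This paper shows that it can do so exactly. The dependence of $\psi$ on the variance creates a hidden penalty, linear in the violation of $|v|\le\eta$. Its slope is at least of order $1/(1+\rho)$, while undoing the violation costs at most order $(1+\rho)/\sqrt d$ per unit. Balancing the two gives the threshold $d^{1/4}$, and a two-state instance shows that the threshold cannot be improved. Our upper bounds assume nothing about the range of the ratios or the step sizes. We also give a small modification that restores exactness above the threshold.

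## 2 PRELIMINARIES

### 2.1 Gaussian Policies and Clipped Objectives

As in the implementation of [20], policies are Gaussian on $\mathbb R^d$, with a state-dependent mean and a covariance shared by all states. The state $s$ is drawn from the visitation distribution of the old policy. We standardize the action by the old policy, so that it becomes $z\sim\mathcal N(0,I)$, independent of $s$. A candidate policy $\theta$ is then $\mathcal N(m(s),\Sigma)$, and its probability ratio is $f=e^u$, where

$$u=\psi-v,\qquad \psi=\tfrac12|z|^2-\tfrac12(z-m)^\top\Sigma^{-1}(z-m),\qquad v=\tfrac12\log\det\Sigma. \tag{1}$$

For diagonal covariances, this is equation (25) of [20] summed over coordinates. The number $v$ is the entropy change at every state.

Let $[x]_r$ denote $x$ clipped to $[-r,r]$, and let $A$ be the advantage estimate. The separated objective is

$$L(\theta)=\mathbb E\min(fA,gA),\qquad g=\exp\big([\psi]_\epsilon-[v]_\eta\big). \tag{2}$$

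This is objective (26) of [20], with $\eta$ denoting the current variance margin. The entropy advantage may be included in $A$. We omit the additional bonus proportional to $v$, whose weight in [20] is $10^{-6}$. The PPO objective $L^{\rm PPO}$ has the same form with $g=1+[f-1]_\epsilon$.

Throughout, $0<\epsilon\le1/4$ and $0\le\eta\le\epsilon/2$. Hence $g\ge1/2$ and $|g-1|\le2\epsilon$.

A policy class is *admissible* if it contains the old policy and is closed under multiplying $\Sigma$ by a positive scalar. Any mean network with freely learned, state-independent log standard deviations is admissible. We write $\tau_s$ for the total variation distance between the two policies at state $s$, so that $\mathbb E|f-1|=2\,\mathbb E\tau_s$.

### 2.2 Noisy Advantage Estimates

The estimate $A$ is random even when $(s,z)$ is fixed. Write $x^\pm=\max(\pm x,0)$ and define

$$a_\pm=\mathbb E[A^\pm\mid s,z],\qquad \bar A=a_+-a_-=\mathbb E[A\mid s,z].$$

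**Assumption N.** *We have $\mathbb EA=0$, and for some $\nu>0$, $\rho\ge0$ and $\kappa\ge1$,*

$$|\bar A|\le\rho\nu,\qquad \nu\le a_\pm\le\kappa(1+\rho)\nu. \tag{3}$$

The condition $\mathbb EA=0$ is the usual centering over the batch. It is not required state by state, so the critic may be wrong. The lower bound in (3) says that noise can give an estimate either sign, and $\rho$ compares the signal with this noise floor. The constant $\kappa$ lets the noise level vary.

For example, let $A=\bar A+\zeta$, where $\bar A$ is centered, $|\bar A|\le B$, and $\zeta$ is independent centered Gaussian noise. Then (3) holds with $\nu=\mathbb E(\zeta-B)^+$, $\rho=B/\nu$ and $\kappa=1$.

Assumption N is in force except in Section 4.3 and Appendix F. We scale $A$ so that $\nu=1$, and put $K=1+\rho$. The old policy has $L=0$, so any maximizer over an admissible class has $L\ge0$.

## 3 EXACT TRUST REGION FROM SEPARATED CLIPPING

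### 3.1 Dimension-free Entropy Bound

The first lemma says that noise makes every difference between $f$ and $g$ costly. It uses a decomposition of the minimum similar to the drift form of PPO in [10].

**Lemma 3.1.** *For either objective, a policy of nonnegative value satisfies, for every constant $w$,*

$$\mathbb E|f-g|\le\rho\,\mathbb E|g-w|,\qquad \mathbb E|f-w|\le K\,\mathbb E|g-w|. \tag{4}$$

Two choices of $w$ give the following theorem (see Appendix A for both proofs).

**Theorem 3.2.** *If $K\epsilon\le1/4$ and $L(\theta)\ge0$, then*

$$\mathbb E\tau_s\le K\epsilon,\qquad |v|\le\eta+3K\epsilon. \tag{5}$$

This covers every inner optimizer that does not decrease the objective. The bound still contains $\epsilon$, however, so it does not yet separate the two margins.

### 3.2 The Hidden Penalty

Suppose that the violation $\delta=|v|-\eta$ is positive. Put $\bar v=[v]_\eta$, and let $g_0$ be the projection of $f$ onto the window

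$$W=[w_-,w_+]=[e^{-\epsilon-\bar v},\,e^{\epsilon-\bar v}].$$

The ordinary clipped objective with this window is

$$M(f)=\mathbb E\big[a_+\min(f,w_+)-a_-\max(f,w_-)\big].$$

**Lemma 3.3.** *Let $a_*=a_-$ if $v>\eta$, and $a_*=a_+$ if $v<-\eta$. Then*

$$L(\theta)=M(f)-\mathbb E\big[a_*|g-g_0|\big],\qquad |f-g|=|f-g_0|+|g-g_0|. \tag{6}$$

Thus separated clipping is ratio clipping minus a penalty. The penalty is linear in the violation, because the log ratio of two Gaussians cannot avoid a neighborhood of zero.

**Lemma 3.4.** *There are absolute constants $c_0,c_1>0$ such that, if $K\epsilon\le c_0/2$, $L(\theta)\ge0$ and $\delta>0$, then*

$$\mathbb E|g-g_0|\ge c_1\delta/K. \tag{7}$$

See Appendices B and C for the proofs.

### 3.3 Exactness of the Variance Region

A linear penalty enforces a constraint exactly when its slope exceeds the gain from violating the constraint. This is the classical principle of exact penalties [6]. To apply it, let $\theta'$ be obtained from $\theta$ by keeping the mean and multiplying $\Sigma$ by the scalar that makes the entropy change equal to $\bar v$.

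**Theorem 3.5.** *For every $\kappa\ge1$ there is $c>0$ such that the following holds in every dimension $d\ge1$. Suppose that*

$$\rho\le c\,d^{1/4},\qquad K\epsilon\le c. \tag{8}$$

*If $L(\theta)\ge0$ and $|v|>\eta$, then $L(\theta')>L(\theta)$. Consequently, every maximizer of $L$ over any admissible class satisfies*

$$|v|\le\eta,\qquad \mathbb E\tau_s\le K\epsilon. \tag{9}$$

The proof is in Appendix D. Zou et al. arrived at their clipped objective from a program with two constraints, equation (23) of [20]. Theorem 3.5 recovers both from the clipped objective, with average total variation in place of average KL-divergence.

Global optimality is not needed for (9). It suffices that $L\ge0$ and that the single scale parameter of the covariance is optimal. The case $\eta=0$ is included, and there the entropy is conserved exactly.

When $\rho$ is too large for (8), the penalty can be amplified. For $\lambda\ge1$, replace $g$ in (2) by

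$$g_\lambda=\exp\big([\psi+(\lambda-1)(v-\bar v)]_\epsilon-\bar v\big). \tag{10}$$

This leaves the objective unchanged on $|v|\le\eta$.

**Corollary 3.6.** *If $K\epsilon\le c_0/2$ and $\lambda\ge3\kappa K^2/(c_1\sqrt d)$, every maximizer of the modified objective over an admissible class satisfies (9).*

## 4 WORST-CASE EVALUATION

Three questions remain. (a) Does ratio clipping give comparable control of the entropy? (b) Is the exponent $1/4$ the right one? (c) Can the noise be removed? We answer each with explicit instances.

### 4.1 Comparative Evaluation

**Proposition 4.1.** *For every $d$ there is a one-state instance with $\rho=\kappa=1$ such that, for all sufficiently small $\epsilon$, every maximizer of $L^{\rm PPO}$ over isotropic Gaussians has $v\ge\epsilon\sqrt d/65$.*

On the same instance, maximizers of the separated objective have $|v|\le\eta+6\epsilon$ in every dimension, and $|v|\le\eta$ when $d$ is large. Separation therefore gains a factor of order $\sqrt d$ even when the margins are comparable. See Appendix E for the proof.

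### 4.2 Signal-to-Noise Analysis

**Theorem 4.2.** *There are absolute constants $C,c'>0$ with the following property. For $d\ge2$ and $\rho\ge Cd^{1/4}$, there are a two-state instance with $\kappa=1$ and an admissible class such that, for all sufficiently small $\epsilon$ and all $\eta\le\epsilon/2$, $L$ has a maximizer and every maximizer satisfies*

$$|v|>\epsilon\min(c'\rho,\sqrt d)\ge\epsilon\,d^{1/4}. \tag{11}$$

*The class has isotropic covariance and a mean that is linear in one parameter.*

In the construction (Appendix E), one state rewards both a mean step and a larger variance. A shared parameter magnifies the mean step in the other state, which holds all the negative signal. That signal is carried so far beyond the clip window that it contributes nothing to the penalty.

For fixed $\kappa$ and small margins, the results combine as follows.

| Signal-to-noise ratio | Worst-case violation $(\lvert v\rvert-\eta)^+$ at a maximizer |
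|---|---|
| $\rho\le c\,d^{1/4}$ | exactly $0$ |
| $Cd^{1/4}\le\rho\le\sqrt d$ | $\Theta(\rho\epsilon)$ |

Changing $\rho$ by a constant factor thus takes the worst violation from zero to order $\epsilon d^{1/4}$.

### 4.3 Component Analysis

We now remove the noise. Consider one state, with all Gaussian policies allowed. Fix a target $\theta^*=\mathcal N(m^*,\Sigma^*)$ with $\Sigma^*\prec I$, and let $u^*$ be its log ratio. Call a deterministic, integrable, centered advantage $A(z)$ *aligned* if $\operatorname{sgn}A=\operatorname{sgn}u^*$ almost everywhere. Say that an objective *selects* $\theta^*$ if, as $\epsilon\to0$, any policies scoring at least as high as $\theta^*$ converge to $\theta^*$.

**Theorem 4.3.** *$L^{\rm PPO}$ selects $\theta^*$ for every aligned advantage. If $m^*\ne0$, there is a bounded aligned advantage for which $L$ also selects $\theta^*$.*

The proof (Appendix F) builds on the view of clipping as classification of advantage signs [8]. The target can have arbitrarily low entropy, so without noise neither pair of margins controls the entropy change.

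Aligned advantages arise from ordinary rewards. Let the reward be $-R$, where $R$ is the Euclidean distance from the action to a goal. Then $A=\mathbb ER-R$ has the sign of $Q=(\mathbb ER)^2-R^2$. This is a strictly concave quadratic that has negative mean and is positive somewhere. Hence there is a unique $t>0$ with $\mathbb Ee^{tQ}=1$, and $A$ is aligned with $u^*=tQ$.

If the old policy is isotropic and centered at the goal, the selected entropy change solves

$$\frac{2v}{1-e^{-2v/d}}=(\mathbb E|z|)^2=d-\tfrac12+o(1),$$

so $v\to-1/2$ as $d\to\infty$. In high dimension, exactly maximized PPO with a vanishing margin still loses about half a nat in this update.

## 5 CONCLUSION

Separated clipping contains an exact penalty on the entropy change. It enforces the variance trust region up to a signal-to-noise ratio of order $d^{1/4}$, and it can fail beyond that order. The penalty depends on estimates of both signs being present near the clip window, which noise guarantees.

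The results concern the population objective with a shared covariance. They constrain the total entropy rather than each coordinate's variance. The constants are not optimized and do not certify the particular hyperparameters of [20]. The instance in Theorem 4.2 is centered only across states, and we leave open whether centering at every state improves the threshold.

## 6 APPENDIX

### A. Proof of the dimension-free bound

*Proof of Lemma 3.1.* We have $\min(fA,gA)=gA-((g-f)A)^+$. Given $(s,z)$, the last term has expectation

$$(g-f)^+a_++(f-g)^+a_-\ge|f-g|.$$

Since $\mathbb EA=0$, also $\mathbb E[gA]=\mathbb E[(g-w)\bar A]\le\rho\,\mathbb E|g-w|$. This gives the first inequality in (4). The second follows by the triangle inequality. ∎

*Proof of Theorem 3.2.* Taking $w=1$ gives $\mathbb E\tau_s\le K\epsilon$.

Suppose $v=\eta+\delta$ with $\delta>0$. Take $w=e^{\epsilon-\eta}>1$ and $B=\{u+v<\epsilon\}$. Outside $B$ we have $g=w$. On $B$ we have $|g-w|\le2\epsilon w$ and $f<we^{-\delta}$. The event $B$ has positive probability, since otherwise (4) gives $f=w$ almost surely, contrary to $\mathbb Ef=1$. Thus (4) yields

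$$w(1-e^{-\delta})\,\mathbb P(B)\le2K\epsilon w\,\mathbb P(B).$$

As $2K\epsilon\le1/2$, we get $\delta\le-\log(1-2K\epsilon)\le3K\epsilon$.

If $v=-\eta-\delta$, take $w=e^{\eta-\epsilon}<1$ and $B=\{u+v>-\epsilon\}$. Again $g=w$ outside $B$. On $B$ we have $|g-w|\le w(e^{2\epsilon}-1)\le3\epsilon w$ and $f>we^\delta$. The same argument gives $\delta\le e^\delta-1\le3K\epsilon$. ∎

### B. The log ratio of two nearby Gaussians

We use two published facts:

- The total variation distance between $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$ is at least $\frac1{100}\min(1,\|\Sigma-I\|_F)$ [2].
- A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_4\le3\|Q\|_2$ [9]. By Hölder's inequality, it follows that $\mathbb E|Q|\ge\|Q\|_2/9$.

**Lemma B.** *There are absolute constants $c_0\in(0,1/4]$ and $C_0$ with the following property. Let $\mathcal N(m,\Sigma)$ have log ratio $u$ and total variation distance $\tau\in(0,c_0]$ from $\mathcal N(0,I)$. Then*

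*(i) $|m|+\|\Sigma-I\|_F\le C_0\tau$;*

*(ii) for $r>0$, both $\mathbb P(-r\le u\le0)$ and $\mathbb P(0\le u\le r)$ are at least $c_0\min(1,r/\tau)$.*

*Proof.* (i) Taking the difference of two independent samples and dividing by $\sqrt2$ shows that $\mathcal N(0,\Sigma)$ is within $2\tau$ of $\mathcal N(0,I)$. This bounds $\|\Sigma-I\|_F$. If $m\ne0$, the half-space $\{m\cdot z\ge|m|^2\}$ has probability $1/2$ under the new law. Hence $\mathbb P(0\le z_1\le|m|)\le\tau$, which bounds $|m|$.

(ii) Put $b=\Sigma^{-1}m$ and $H=I-\Sigma^{-1}$. Then $u=Q-k$, where

$$Q=b\cdot z+\tfrac12(z^\top Hz-\operatorname{tr}H),\qquad k=\tfrac12\big(m^\top\Sigma^{-1}m-\operatorname{tr}H-\log\det(I-H)\big). \tag{12}$$

The polynomial $Q$ is centered and has variance $\sigma^2=|b|^2+\frac12\|H\|_F^2$. By (i), $\sigma=O(\tau)$ and $0\le k=O(\sigma^2)$, with absolute constants. Decreasing $c_0$, we may assume

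$$0\le k\le\sigma/36. \tag{13}$$

Since $\mathbb EQ^\pm\ge\sigma/18$, Cauchy–Schwarz gives $\mathbb P(\pm Q\ge\sigma/36)\ge p:=36^{-2}$. Therefore $\mathbb P(u\ge0)\ge p$ and $\mathbb P(u\le0)\ge p$.

We treat the interval $[-r,0]$; the other case is the same with signs reversed. If it has probability at least $p/2$, we are done. Otherwise $\mathbb P(u<-r)\ge p/2$. Following the Maurey–Pisier rotation argument [13], take an independent copy $z'$ of $z$ and put

$$\varphi(\omega)=u(z\cos\omega+z'\sin\omega),\qquad 0\le\omega\le\pi/2.$$

Its derivative is bounded in absolute value by

$$\Lambda=|b\cdot z|+|b\cdot z'|+|z^\top Hz-z'^\top Hz'|+|z^\top Hz'|,\qquad \mathbb E\Lambda\le7\sigma.$$

With probability at least $p^2/2-p^2/4$, we have $\varphi(0)\ge0$, $\varphi(\pi/2)<-r$ and $\Lambda\le28\sigma/p^2$. On this event, $\varphi$ spends time at least $rp^2/(28\sigma)$ in $[-r,0]$. Each $\varphi(\omega)$ has the law of $u$, so

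$$\frac\pi2\,\mathbb P(-r\le u\le0)\ge\frac{p^4r}{112\,\sigma}.$$

Since $\sigma=O(\tau)$, decreasing $c_0$ once more completes the proof. ∎

### C. Proof of the penalty lemmas

*Proof of Lemma 3.3.* We have $L=\mathbb E[a_+\min(f,g)-a_-\max(f,g)]$, and

$$g=e^{[u+v]_\epsilon-\bar v},\qquad g_0=e^{[u+\bar v]_\epsilon-\bar v}.$$

Let $v>\eta$. If $f>w_+$, then $g=g_0=w_+$. Otherwise $f\le g_0\le g$. In both cases,

$$\min(f,g)=\min(f,w_+),\qquad \max(f,g)=\max(f,w_-)+(g-g_0),$$

and (6) follows. If $v<-\eta$, then either $f<w_-$ and $g=g_0=w_-$, or $g\le g_0\le f$. Now the maximum equals $\max(f,w_-)$, and the minimum equals $\min(f,w_+)-(g_0-g)$. This again gives (6). ∎

*Proof of Lemma 3.4.* By Theorem 3.2, a set of states of probability at least $1/2$ has $\tau_s\le2K\epsilon\le c_0$. Also $r:=(\delta+\epsilon)/2\le2K\epsilon$.

Let $v>\eta$. Then $\log g-\log g_0$ is the length of $[u+\eta,\,u+\eta+\delta]\cap[-\epsilon,\epsilon]$. When $-r\le u\le0$, this length is

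$$\min\{\delta,\ 2\epsilon,\ \epsilon-\eta-u,\ u+\eta+\delta+\epsilon\}\ge\min(\delta,\epsilon/2).$$

Since $g_0\ge1/2$, Lemma B gives

$$\mathbb E|g-g_0|\ge\frac12\cdot\frac{c_0(\delta+\epsilon)}{4K\epsilon}\cdot\frac12\min(\delta,\epsilon/2)\ge\frac{c_0\,\delta}{32K}.$$

For $v<-\eta$, use the event $0\le u\le r$ instead. Thus $c_1=c_0/32$ works. ∎

### D. Proof of exactness

*Proof of Theorem 3.5.* Take $c\le c_0/2$. Let $f_t$ be the ratio of $\mathcal N(m(s),e^{2t/d}\Sigma)$, whose entropy change is $v+t$. As $t$ runs from $0$ to $\bar v-v$, an interval of length $\delta$, this policy moves from $\theta$ to $\theta'$. We have

$$\partial_tf_t=f_t\xi_t,\qquad \xi_t=\tfrac1d\,e^{-2t/d}(z-m)^\top\Sigma^{-1}(z-m)-1,\qquad \mathbb E[f_t\xi_t^2]=2/d.$$

The integrand of $M$ is piecewise linear in $f$. Its slope has absolute value at most $\rho$ inside $W$ and at most $\kappa K$ outside. Put $q=\sup_t\mathbb E[f_t;\,f_t\notin W]\le1$. By Cauchy–Schwarz, $M$ changes along the path by at most $\delta\sqrt{2/d}\,(\rho+\kappa K\sqrt q)$.

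At $\theta'$, the objectives $L$ and $M$ coincide. Lemmas 3.3 and 3.4, together with $a_*\ge1$, therefore give

$$L(\theta')-L(\theta)\ge\delta\left[\frac{c_1}K-\sqrt{\frac2d}\,\big(\rho+\kappa K\sqrt q\big)\right]. \tag{14}$$

*Large dimension.* The bracket is positive if $K^2\le c_1\sqrt d/(3\kappa)$. Under (8), $K^2\le2+2c^2\sqrt d$. So the bracket is positive for all $d>d_0:=(12\kappa/c_1)^2$, provided $c^2\le c_1/(12\kappa)$.

*Small dimension.* Let $d\le d_0$. By decreasing $c$, we can make $\rho$ as small as we wish, and in particular $K\le2$. It suffices to show that $q\to0$ uniformly as $\rho\to0$. By (4) and (6), $\mathbb E|f-g_0|+\mathbb E|g-g_0|\le2\rho\epsilon$. Using (7) and $|g_0-1|\le2\epsilon$, we obtain

$$\delta\le4\rho\epsilon/c_1,\qquad \mathbb E(|f-1|-2\epsilon)^+\le2\rho\epsilon. \tag{15}$$

Fix $\gamma\in(0,1)$. We claim that there is $\beta\in(0,1]$, depending only on $\gamma$ and $d_0$, such that

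$$\tau_s\ge\gamma\epsilon\quad\Longrightarrow\quad\mathbb E\big[(|f-1|-2\epsilon)^+\mid s\big]\ge\beta\tau_s. \tag{16}$$

If $\tau_s\ge2\epsilon$, the expectation is at least $2\tau_s-2\epsilon\ge\tau_s$. Otherwise (12) and (13) apply. At this state, $\tau_s=\mathbb E(1-f)^+\le\|u\|_2\le2\sigma$, so $\sigma\ge\gamma\epsilon/2$.

The centered, unit-variance polynomials of degree at most two in $\lfloor d_0\rfloor$ variables form a compact set. Each is unbounded, so it exceeds $1+16/\gamma$ in absolute value with positive probability. This probability is lower semicontinuous in the coefficients and therefore has a positive minimum $\beta$. Applying this to $Q/\sigma$ gives $|u|\ge8\epsilon$ with probability at least $\beta$. On that event $|f-1|\ge1-e^{-8\epsilon}\ge4\epsilon$, since $8\epsilon\le1$. This proves (16).

From (15) and (16), $\mathbb E\tau_s\le\gamma\epsilon+2\rho\epsilon/\beta$. Along the path, $\mathbb E|f_t-1|\le2\,\mathbb E\tau_s+\sqrt2\,\delta$. Since $W\supset[e^{-\epsilon/2},e^{\epsilon/2}]$, every positive $x\notin W$ satisfies $x\le4|x-1|/\epsilon$. Hence

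$$q\le8\gamma+16\rho/\beta+16\sqrt2\,\rho/c_1.$$

Choosing first $\gamma$ and then $c$ small makes the bracket in (14) positive.

Finally, an admissible class containing $\theta$ also contains $\theta'$. This and Theorem 3.2 give (9). ∎

*Proof of Corollary 3.6.* Put $\tilde v=\bar v+\lambda(v-\bar v)$, so that $g_\lambda=\exp([u+\tilde v]_\epsilon-[\tilde v]_\eta)$. In Appendices A and C, $v$ enters only as a constant in this formula. Those proofs therefore hold with $\tilde v$ and $\lambda\delta$ in place of $v$ and $\delta$. The rescaling cost is unchanged, so (14) holds with $\lambda c_1/K$ in place of $c_1/K$. Using $q\le1$, the bracket is positive. ∎

### E. Proof of the lower bounds

**Common setup.** We specify a centered signal $\bar A$ with $|\bar A|\le\rho$, and put $a_\pm=1+\bar A^\pm$. Given $(s,z)$, the estimate $A$ equals $2a_+$ or $-2a_-$ with equal probability. Then Assumption N holds with $\nu=\kappa=1$.

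Write $m(s)=\epsilon x_s$, $\Sigma=e^{2\epsilon y/d}I$ and $\xi=|z|^2/d-1$, so that $v=\epsilon y$. Let $\epsilon\to0$, with $\eta/\epsilon\to\ell\in[0,1/2]$ and $(x_s,y)$ convergent. By dominated convergence,

$$\frac{f-1}\epsilon\to U_s=x_s\cdot z+y\xi,\qquad \frac{g-1}\epsilon\to G_s=[U_s+y]_1-[y]_\ell\qquad\text{in }L^1.$$

For PPO the second limit is $G_s=[U_s]_1$. As $\mathbb EA=0$, the objective divided by $\epsilon$ tends to $\mathbb E\min(U_sA,G_sA)$.

Our instances have at most two equally likely states. By (4) and Lemma B(i), for small $\epsilon$ all policies of nonnegative value have $(x_s,y)$ in one fixed compact set. Hence maximizers exist, and their limit points maximize the limiting objective. It suffices to study that objective for each $\ell$.

*Proof of Proposition 4.1.* Let $\xi_0$ be the median of $\xi$, and take $\bar A=\operatorname{sgn}(\xi-\xi_0)$. Put

$$\beta=\sqrt d\,\mathbb E|\xi-\xi_0|\ge\tfrac12\sqrt d\,\mathbb E|\xi|\ge\sqrt2/18>1/13.$$

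The limiting objective is at most $\mathbb E[U\bar A]=\beta y/\sqrt d$. Since $a_\pm\le2$, it is at least

$$\mathbb E[U\bar A]-2\,\mathbb E(|U|-1)^+\ge\beta y/\sqrt d-\tfrac12\mathbb EU^2.$$

At $x=0$ and $y=\beta\sqrt d/2$, the right side equals $\beta^2/4$. So every limiting maximizer has $y\ge\beta\sqrt d/4>\sqrt d/65$. ∎

*Proof of Theorem 4.2.* **The instance.** Define

$$B_1=\Big\{0\le z_1\le1,\ 0\le\xi\le\tfrac1{8\sqrt d}\Big\},\qquad B_2=\{z_1\le-1,\ |\xi|\le1\}.$$

For $d\ge2$, the density of $\chi^2_{d-1}$ on $[d-1,d+\sqrt d]$ lies between two absolute multiples of $d^{-1/2}$. Hence $\mathbb P(B_1)$ is bounded below by an absolute constant. Moreover, given $B_1$, the pair $(z_1,8\sqrt d\,\xi)$ has a density on $[0,1]^2$ between $1/D$ and $D$, for an absolute constant $D$. The probability of $B_2$ is also bounded below, since it is positive for each $d\ge2$ and has a positive limit.

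Put $h=\rho\min(\mathbb P(B_1),\mathbb P(B_2))$, which is of order $\rho$, and set

$$\bar A(1,z)=\frac{h\,\mathbf 1_{B_1}(z)}{\mathbb P(B_1)},\qquad \bar A(2,z)=-\frac{h\,\mathbf 1_{B_2}(z)}{\mathbb P(B_2)}.$$

Let $T=16D$, $F=h/(64T)$ and $V=\min(F/20,\sqrt d)$. The policy class has scaled means $xe_1$ in state 1 and $Fxe_1$ in state 2, with $(x,y)\in\mathbb R^2$. For $C$ large we have $h\ge128$, $F\ge1$ and $V\ge\min(c'\rho,\sqrt d)\ge d^{1/4}$, where $c'$ is absolute. We show that every limiting maximizer has $|y|>V$.

**The objective.** Twice the limiting objective is

$$\mathcal L=h\,\mathbb E[\min(U_1,G_1)\mid B_1]-h\,\mathbb E[\max(U_2,G_2)\mid B_2]-N,\qquad N=\sum_{s=1}^2\mathbb E|U_s-G_s|.$$

We have $G_2\ge-1-[y]_\ell$ and $\min(U_1,G_1)+[y]_\ell\le\min(U_1+\ell,1)$. Therefore

$$\mathcal L\le h(1+S)-N,\qquad S=\mathbb E[\min(U_1+\ell,1)\mid B_1]. \tag{17}$$

Equality holds if $y\ge\ell$ and $Fx\ge2y+1$. Indeed, the first condition gives $\min(U_1,G_1)+\ell=\min(U_1+\ell,1)$. The second gives $U_2+y\le-1$ on $B_2$, so that $\max(U_2,G_2)=-1-\ell$ there.

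**Locating the mean.** At $(x,y)=(T,\ell)$, equality holds in (17), and $S\ge1-D/T=15/16$. Since $|G_s|\le3/2$ and $\mathbb E|\xi|\le\sqrt{2/d}$, we also have $N\le(1+F)T+4\le h/16$. Thus $\max\mathcal L\ge15h/8$.

Suppose a maximizer $(x,y)$ has $|y|\le V$. By (17), it has $S\ge7/8$ and $N\le h/8$. The definition of $B_1$ gives $S\le x^++1/8+1/2$. The symmetry $z\mapsto-z$ gives $N\ge\sqrt{2/\pi}\,F|x|-3/2$. Together these imply

$$1/4\le x\le14T.$$

**Increasing the variance.** Replace $y$ by $y'=2V$. Since $Fx\ge5V\ge2y'+1$, equality holds in (17) at $(x,y')$.

On $B_1$, this replacement increases $U_1$ by at least $V\xi\ge0$. On the part of $B_1$ where $z_1\le1/(56T)$, the new value satisfies $U_1+\ell\le\frac14+\frac14+\frac12=1$, so the increase is not clipped. By the density bound, $S$ increases by at least $c_2V/\sqrt d$, where $c_2>0$ is absolute. Meanwhile $N$ increases by at most $2\cdot3V\sqrt{2/d}+6$. Hence

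$$\mathcal L(x,y')-\mathcal L(x,y)\ge(c_2h-9)\frac V{\sqrt d}-6.$$

Now $hV/\sqrt d$ is at least an absolute multiple of $\min(\rho^2/\sqrt d,\rho)$. The right side is therefore positive when $\rho\ge Cd^{1/4}$ and $C$ is large. This contradicts maximality. ∎

### F. Proof for noise-free advantages

*Proof of Theorem 4.3.* Here a quadratic is a polynomial of degree at most two. Since $\Sigma^*\prec I$ and $\mathbb Ee^{u^*}=1$, the set $\{u^*>0\}$ is a nonempty open ellipsoid. Also $\mathbb Eu^*<0$ and $v^*<0$.

**Step 1: centered quadratics misclassify.** Let

$$\beta=\inf_Q\mathbb E[A^-;\,Q>0],$$

where $Q$ ranges over centered, unit-variance quadratics. We claim that $\beta>0$.

The S-lemma [14] states that if a quadratic $Q$ is nonpositive on $\{u^*\le0\}$, and $u^*$ is negative somewhere, then $Q\le\lambda u^*$ everywhere for some $\lambda\ge0$. For centered $Q$, taking expectations forces $\lambda=0$ and then $Q=0$. So each $Q$ in the infimum is positive on an open subset of $\{u^*<0\}$. Compactness and lower semicontinuity give the claim. Note that $\beta$ depends only on $A^-$, and $\beta\le\mathbb E|A|/2$.

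**Step 2: the value of the target.** Alignment and dominated convergence give

$$L^{\rm PPO}(\theta^*)/\epsilon\to\mathbb E|A|,\qquad L(\theta^*)/\epsilon\to\mathbb E[A\operatorname{sgn}\psi^*]=\mathbb E|A|-2\,\mathbb E[A^+;\psi^*<0].$$

If $m^*\ne0$, then $\psi^*(m^*)>0$, so $\{\psi^*>0\}$ is a nonempty open subset of $\{u^*>0\}$. For the separated objective, take $A^-=\mathbf 1\{u^*<0\}$. Choose $A^+$ bounded and positive on $\{u^*>0\}$, with the same total mass and with $\mathbb E[A^+;\psi^*<0]<\beta/4$. In both cases, the limiting value of the target exceeds $\mathbb E|A|-\beta/2>0$.

**Step 3: small steps lose.** Let $\epsilon_j\to0$, and let $\theta_j$ score at least as high as $\theta^*$. Write its log ratio as $u_j=t_jQ_j$, with $t_j>0$ and $\|Q_j\|_2=1$. Pass to any subsequence on which $Q_j\to Q$ and $t_j\to t\in[0,\infty]$.

For either objective, $g$ lies in an interval $[w_-,w_+]$ with $w_+-w_-=2\epsilon+o(\epsilon)$ and $1-w_-\ge\epsilon/2-o(\epsilon)$. Also $\max(f,g)\ge1$ where $u>0$. Thus the value of $\theta_j$ is at most

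$$\epsilon_j\big(\mathbb E|A|-\tfrac12\mathbb E[A^-;Q_j>0]\big)+o(\epsilon_j).$$

If $t=0$, then (12) gives $\mathbb Eu_j=O(t_j^2)$, so $Q$ is centered. Fatou's lemma and Step 1 now contradict Step 2. Hence $t>0$.

**Step 4: identifying the limit.** The value of $\theta_j$ is eventually nonnegative, so

$$\mathbb E((g_j-f_j)A)^+\le\mathbb E[(g_j-1)A]\to0.$$

As $g_j\to1$ uniformly, $\mathbb E((1-f_j)A)^+\to0$. Since $t>0$, Fatou's lemma gives $QA\ge0$ almost everywhere. The quadratic $Q$ therefore vanishes on the boundary of the ellipsoid, and it is a positive multiple of $u^*$.

We can thus write $u_j=r_j\tilde Q_j$ with $r_j>0$ and $\tilde Q_j\to u^*$. The convex function $r\mapsto\mathbb Ee^{r\tilde Q_j}$ equals $1$ at $0$ and at $r_j$. The $\tilde Q_j$ are eventually uniformly bounded above, so these functions converge pointwise to $\mathbb Ee^{ru^*}$. This limit is below $1$ for $0<r<1$ and above $1$ for $r>1$. Hence $r_j\to1$ and $u_j\to u^*$. The subsequence was arbitrary, so $\theta_j\to\theta^*$. ∎
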